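# Gradient Descent for Coherent Quantum LQG Control Can Converge to Measurement-based Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limits of gradient descent in the coherent quantum linear quadratic Gaussian (CQLQG) control problem, with one field channel in each direction and no additional controller noise. Sichani, Vladimirov and Petersen proved that the stabilizing limit points of their descent sequence are stationary. We show that such points need not exist, even when an optimal controller does. Homodyne feedback controllers lie at infinity in the Hamiltonian parameterization. A strictly locally optimal one with a minimal realization lies at the bottom of a valley without stationary points if an explicit polynomial has no zeros on the extended real line. For every one-mode plant satisfying mild controllability, detectability and correlation conditions, and for almost all weighting matrices, a globally optimal coherent controller exists. Nevertheless, from an open set of initial points, the algorithm converges to the best homodyne controller, which is strictly worse, while all realizations of the iterates diverge. The same happens in the standard atom-cavity benchmark. For every even dimension $n$, we construct open sets of problems in which a valley traps every continuous descent path at an arbitrarily large multiple of the optimal cost, and others which have $n/2$ disjoint valleys.

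## 1 Introduction

In coherent quantum feedback, a quantum plant is controlled by another quantum system, with no measurement in the loop. For linear systems, the controller matrices must satisfy physical realizability (PR) conditions [3], which express the preservation of canonical commutation relations (CCRs). The CQLQG control problem [2] is to minimize a mean square cost over stabilizing PR controllers. It is motivated in part by examples where such controllers outperform measurement-based ones [2,7].

The PR constraints can be eliminated by parameterizing the controller through its Hamiltonian and coupling matrices [4]. Sichani, Vladimirov and Petersen [1] apply gradient descent to these parameters, with norm balancing to deal with the symplectic redundancy. They prove that every stabilizing limit point of the iterates is stationary, and that convergence to a nondegenerate minimum is linear. Their introduction anticipates that a local minimum will be reached whenever one exists. Later work on the problem includes a homotopy method [5] and controllers of Luenberger type [6].

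The classical theory encourages this expectation. The full-order stabilizing controllers form at most two components, which are related by a similarity transformation [8]. The same holds for strict sublevel sets of the LQG cost [9], and every local minimum is global [10].

In the present paper, we show that the convergence theorem of [1] cannot be improved to convergence from every stabilizing initial point. The obstruction is the fixed nonsingular CCR matrix. Controllers whose variables commute are then infinitely far away, and the cost can decrease all the way towards them. We consider one channel in each direction, as in Examples 8 and 10 of [1], and obtain the following results.

- Theorem 6 gives a criterion, in any dimension, for a homodyne controller to lie at the bottom of a *valley*. This is a part of a sublevel set which has no stationary points and which no continuous descent path can leave.
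- Theorems 8 and 9 concern one-mode plants under the conditions stated there. For almost all weights, the coherent optimum is attained and beats homodyne feedback, yet the algorithm of [1] converges to homodyne feedback from an open set. Example 10 verifies this for the benchmark of [1,2].
- Theorem 11 shows that, in every even dimension $n$, the loss can be an arbitrary factor, and that there can be $n/2$ valleys.

For $n>2$, our results cover continuous descent paths, including the gradient flow, but not the discrete algorithm.

Degenerate and variable CCR matrices were already considered in [2,3], and a reversal of the sign of the CCR matrix is used in [6]. We borrow the term "valley" from neural network theory [11]. Divergence towards a degenerate limit is also familiar from tensor approximation [12], and the Hankel signature below is Brockett's invariant [13]. We are not aware of an earlier proof that the CQLQG cost has valleys, or that its minimum is generically attained for one-mode plants.

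The paper is organized as follows. Sections 2 and 3 fix the notation and the problem. Section 4 describes homodyne controllers, and Section 5 constructs coordinates around them. Section 6 establishes the valleys. Sections 7 and 8 analyse the algorithm for one-mode plants. Section 9 gives the examples, and Section 10 concludes. Appendices A and B contain two of the proofs.

## 2 Notation

We write $\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and $x\wedge y:=xy^{\rm T}-yx^{\rm T}$ for column vectors. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The adjugate and the traceless part of a square matrix are $\operatorname{adj}M$ and $\operatorname{dev}M$. For $(2\times2)$-matrices,
$$M\mathbf J+\mathbf JM^{\rm T}=(\operatorname{Tr}M)\mathbf J,\qquad M\mathbf JM^{\rm T}=(\det M)\mathbf J,\qquad \mathbf JM^{\rm T}\mathbf J=-\operatorname{adj}M .$$
The odd part of a polynomial $m$ is $\operatorname{odd}m(s):=\frac12(m(s)-m(-s))$. Numbered items of [1] refer to its first arXiv version.

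## 3 The Single-channel CQLQG Control Problem

The plant and the controller each have $n=2\nu$ variables, and are governed by
$$\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw,$$
$$\mathrm d\xi=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,\qquad \mathrm d\eta=c\xi\,\mathrm dt+\mathrm d\omega .$$
Here $w$ and $\omega$ are vacuum noises, and $y,\eta,\omega$ are two-dimensional. Also, $D=[I_2\ \ 0]$, and $B=[B_1\ B_2]$ is partitioned accordingly. The plant is PR with a nonsingular CCR matrix $\Theta_1$:
$$A\Theta_1+\Theta_1A^{\rm T}+B(I\otimes\mathbf J)B^{\rm T}+E\mathbf JE^{\rm T}=0,\qquad B_1=\Theta_1C^{\rm T}\mathbf J. \tag{1}$$
The PR conditions for a controller with CCR matrix $\Theta$ are
$$a\Theta+\Theta a^{\rm T}+e\mathbf Je^{\rm T}+b\mathbf Jb^{\rm T}=0,\qquad b=\Theta c^{\rm T}\mathbf J. \tag{2}$$
The closed-loop matrices are
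$$\mathscr A=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\qquad \mathscr B=\begin{bmatrix}B&E\\eD&b\end{bmatrix},\qquad \mathscr C=[F\ \ Gc],$$
where $F,G$ are the weighting matrices. If $\mathscr A$ is Hurwitz, the cost is
$$\mathscr E=\tfrac12\langle\mathscr C^{\rm T}\mathscr C,P\rangle,\qquad \mathscr AP+P\mathscr A^{\rm T}+\mathscr B\mathscr B^{\rm T}=0 .$$
This formula makes sense for any stabilizing $(a,b,c,e)$. It is the cost of the same equations driven by classical standard Wiener processes.

In [1], $\Theta$ is fixed at $\Theta_2:=I_\nu\otimes\mathbf J$. The solutions of (2) are parameterized by $u=(R,b,e)$, with $R$ symmetric, through
$$a=2\Theta_2R-\tfrac12(e\mathbf Je^{\rm T}+b\mathbf Jb^{\rm T})\Theta_2^{-1},\qquad c=-\mathbf Jb^{\rm T}\Theta_2^{-1}.$$
These triples form a Euclidean space $\mathbb U$, and the stabilizing ones form an open set $\mathbb U_0$. Let $g$ be the gradient of $\mathscr E$ on $\mathbb U_0$. The cost is constant on each class $[u]$ of symplectically similar controllers. A stationary point of the norm on $[u]$ is called *norm-balanced*.

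The algorithm of [1] is $u_{k+1}=u_k-s_kg(u_k)$, with the stepsize rule [1, (81)–(84)]. This rule keeps $u_k$ in $\mathbb U_0$ and ensures that
$$0<s_k\leqslant h_{\max},\qquad \mathscr E(u_k)-\mathscr E(u_{k+1})\geqslant\sigma s_k\|g(u_k)\|^2, \tag{3}$$
where $h_{\max}>0$ and $\sigma\in(0,1)$ are parameters. By [1, Theorem 6], every limit point of $(u_k)$ in $\mathbb U_0$ is stationary. We use no other property of the rule.

A *generalized controller* is a solution $(a,e,c,\Theta)$ of (2) with an arbitrary antisymmetric $\Theta$. The similarity transformation to $(TaT^{-1},Te,cT^{-1},T\Theta T^{\rm T})$ preserves (2) and the cost. If $\det\Theta\ne0$, the generalized controller is similar to the members of exactly one class $[u]$.

## 4 Homodyne Controllers

Let $v:=(\cos\phi,\sin\phi)^{\rm T}$ and $v_\perp:=\mathbf J^{\rm T}v$. If $\Theta=0$, then (2) says that $b=0$ and $e=e_1v^{\rm T}$ for some vector $e_1$ and angle $\phi$. Such a controller measures the quadrature $v^{\rm T}y$ and processes it classically. We call it a *homodyne controller*.

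The following conditions are assumed unless stated otherwise.

**(A1)** The pair $(A-B_1C,B_2)$ is controllable.

**(A2)** $\Gamma:=G^{\rm T}G\succ0$, and the Riccati equation
$$A^{\rm T}X+XA+F^{\rm T}F=c_*^{\rm T}\Gamma c_*,\qquad c_*:=-\Gamma^{-1}(E^{\rm T}X+G^{\rm T}F),$$
has a symmetric solution for which $A_*:=A+Ec_*$ is Hurwitz.

By the eigenvector test, (A1) makes $(A-eC,B-eD)$ controllable for every $e$. Completion of squares gives
$$\mathscr E=\mathscr E_0+\tfrac12\mathbf E|G(c\xi-c_*x)|^2,\qquad \mathscr E_0:=\tfrac12\langle X,BB^{\rm T}+EE^{\rm T}\rangle, \tag{4}$$
where the expectation is taken in the steady state.

Let $\Phi$ be the open set of angles, modulo $\pi$, for which $(A,v^{\rm T}C)$ is detectable. For $\phi\in\Phi$, the equation
$$AS+SA^{\rm T}+BB^{\rm T}+EE^{\rm T}=\ell_1\ell_1^{\rm T},\qquad L:=SC^{\rm T}+B_1,\qquad \ell_1:=Lv, \tag{5}$$
has a unique solution $S(\phi)\succ0$ for which $A_f:=A-\ell_1v^{\rm T}C$ is Hurwitz. This solution is analytic in $\phi$. Put $\ell_2:=Lv_\perp$ and $W:=c_*^{\rm T}\Gamma c_*$, and define $Y$ by
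$$A_f^{\rm T}Y+YA_f+W=0 .$$
By classical $\mathcal H_2$ theory [14, Chapter 14], the least cost of a stabilizing homodyne controller of any order with angle $\phi$ is
$$V(\phi)=\mathscr E_0+\tfrac12\langle W,S(\phi)\rangle .$$
The optimal transfer function is unique, and is realized by
$$\kappa_\phi:=(a_0,\ \ell_1v^{\rm T},\ c_*,\ 0),\qquad a_0:=A_f+Ec_* .$$
If $\kappa_\phi$ is a minimal realization, then $(A_f,c_*)$ is observable and $Y\succ0$.

**Lemma 1** *At $\kappa_\phi$, the first variation of $\mathscr E$ with respect to unconstrained $a,b,c,e$ is*
$$\delta\mathscr E=-\ell_2^{\rm T}Y(\delta e)v_\perp-\langle YE,\delta b\rangle. \tag{6}$$
*In particular, $V'(\phi)=-\ell_2^{\rm T}Y\ell_1$.* □

**PROOF.** By (4), we may take $\mathscr C=G[-c_*\ \ c]$. If $Q$ is the observability Gramian, then
$$\delta\mathscr E=\langle QP,\delta\mathscr A\rangle+\langle Q\mathscr B,\delta\mathscr B\rangle+\langle\mathscr CP,\delta\mathscr C\rangle .$$
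Let $\Pi:=[I\ \ {-I}]$. At $\kappa_\phi$, we have $\Pi\mathscr A=A_f\Pi$ and $\mathscr C=-Gc_*\Pi$, so that $Q=\Pi^{\rm T}Y\Pi$. The Kalman filtering error is uncorrelated with the estimate, which means that $\Pi P=[S\ \ 0]$. The three terms are therefore $-\langle YSC^{\rm T},\delta e\rangle$, $\langle Y(e-B_1),\delta e\rangle-\langle YE,\delta b\rangle$ and $0$. Since $e-L=-\ell_2v_\perp^{\rm T}$, this gives (6). Along the curve $\kappa_\phi$, we have $b=0$ and $(\partial_\phi e)v_\perp=\ell_1$. ■

## 5 Hankel Coordinates on the Equivalence Classes

Fix an angle $\phi_0$. For a generalized controller, put $e_1:=ev$, $e_2:=ev_\perp$ and $\tilde a:=a-\frac12bc$. The second equation in (2) gives $b\mathbf Jb^{\rm T}=-bc\Theta=-\Theta(bc)^{\rm T}$, so the first one becomes
$$\tilde a\Theta+\Theta\tilde a^{\rm T}+e_1\wedge e_2=0. \tag{7}$$
If $(\tilde a,e_1)$ is controllable, there is a unique *canonical basis* in which $e_1=(0,\dots,0,1)^{\rm T}$ and $\tilde a$ is a companion matrix, with ones on the superdiagonal and a last row $\alpha$. We index the entries by $0,\dots,n-1$.

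**Lemma 2** *In the canonical basis, the solutions of (7) are parameterized by $\theta=(\theta_0,\dots,\theta_{n-2})$ and $\beta\in\mathbb R$ as*
$$\Theta_{jk}=\begin{cases}(-1)^k\theta_{(j+k-1)/2},&j+k\text{ odd},\\0,&j+k\text{ even},\end{cases}\qquad e_2=(\tilde a\Theta+\Theta\tilde a^{\rm T})e_1+\beta e_1 .$$
*Moreover, $\det\Theta=(\det\mathsf H(\theta))^2$, where $\mathsf H(\theta):=(\theta_{j+k})_{0\leqslant j,k<\nu}$ is a Hankel matrix.* □

**PROOF.** For $j,k\leqslant n-2$, equation (7) reads $\Theta_{j+1,k}+\Theta_{j,k+1}=0$. Together with antisymmetry, this gives the stated form of $\Theta$. The last column of (7) determines $e_2$ except for its last entry. Listing the even indices first turns $\Theta$ into $\begin{bmatrix}0&-\mathsf H\\\mathsf H&0\end{bmatrix}$. ■

Thus, up to similarity, these generalized controllers are described by free coordinates
$$z=(\psi,\theta)\in\mathbb R^{4n},\qquad \psi:=(\alpha,c,\beta).$$
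Their cost $\widehat{\mathscr E}(z)$ is analytic wherever the closed loop is stable. The points with $\theta=0$ are homodyne controllers with angle $\phi_0+\arctan\beta$.

Let $\mathbb D$ be the open set of $u\in\mathbb U$ for which $(\tilde a,e_1)$ is controllable, and let $\chi(u)$ be the coordinates of $u\in\mathbb D$. Then $\mathscr E=\widehat{\mathscr E}\circ\chi$.

**Lemma 3** *The map $\chi$ is an analytic submersion of $\mathbb D$ onto $\{z:\det\mathsf H(\theta)\neq0\}$, and its fibres are the classes $[u]$. The preimage of any compact subset of $\mathbb R^{4n}$ is closed in $\mathbb U$. Every fibre contains a norm-balanced realization.* □

**PROOF.** Let $\mathscr K(u)$ be the controllability matrix of $(\tilde a,e_1)$, and let $\mathscr K_\alpha$ be that of the canonical pair, which is always nonsingular. The similarity from the canonical realization to $u$ is
$$U=\mathscr K(u)\mathscr K_\alpha^{-1},\qquad U\Theta(\theta)U^{\rm T}=\Theta_2. \tag{8}$$
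Conversely, each solution $U$ of the second equation gives a point of the fibre, and it extends analytically to nearby $\theta$. Hence $\chi$ has a local section through every point, which proves the first assertion.

If $u_k\to u$ and $\chi(u_k)\to z$, then (8) holds in the limit. Therefore $U$ and $\mathscr K(u)$ are nonsingular, so that $u\in\mathbb D$ and $\chi(u)=z$. This proves the second assertion. In particular, the fibres are closed, and the norm attains its minimum on each of them. ■

Suppose now that $V'(\phi_0)=0$ and that $\kappa_{\phi_0}$ is minimal. Denote its coordinates by $z_0=(\psi_0,0)$. We identify the vector $\partial_\theta\widehat{\mathscr E}(z_0)=(\mu_0,\dots,\mu_{n-2})$ with the polynomial $\mu(t):=\sum_k\mu_kt^k$. It can be computed from the two Riccati equations.

**Lemma 4** *Let $p(s):=\det(sI-a_0)$ and $q(s):=\operatorname{adj}(sI-a_0)\ell_1$. Then*
$$s\mu(s^2)=\operatorname{odd}\Big(\big(p(-s)\ell_2^{\rm T}-q(-s)^{\rm T}c_*^{\rm T}\mathbf JE^{\rm T}\big)Yq(s)\Big). \tag{9}$$
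*For $n=2$, the polynomial is the constant*
$$\mu=\det[\ell_1\ \ A_*\ell_1]\left(\operatorname{Tr}a_0\,\frac{\det Y\det L}{\ell_1^{\rm T}Y\ell_1}+\operatorname{Tr}(E^{\rm T}Y\operatorname{adj}c_*)\right). \tag{10}$$
□

**PROOF.** The number $\mu(s^2)$ is the derivative of $\widehat{\mathscr E}$ in the direction $\theta_k=s^{2k}$. Write $p_\pm:=p(\pm s)$ and $q_\pm:=q(\pm s)$. In the canonical basis, $q(s)=(1,s,\dots,s^{n-1})^{\rm T}$, so this direction is
$$\delta\Theta=\frac{q_+\wedge q_-}{2s}.$$
This formula does not depend on the basis. Since $a_0q(s)=sq(s)-p(s)\ell_1$, equation (7) gives $\delta e_2=(p_+q_--p_-q_+)/(2s)$ up to a multiple of $\ell_1$. Also, $\delta b=(\delta\Theta)c_*^{\rm T}\mathbf J$. Substituting into (6) and using $\ell_2^{\rm T}Y\ell_1=0$, we obtain (9).

For $n=2$, we have $\delta\Theta=\Delta\mathbf J$, where $\Delta:=\det[\ell_1\ \ a_0\ell_1]=\det[\ell_1\ \ A_*\ell_1]$. Hence $\delta b=-\Delta\operatorname{adj}c_*$ and $\det[\ell_1\ \ \delta e_2]=-\Delta\operatorname{Tr}a_0$. The orthogonality $\ell_2^{\rm T}Y\ell_1=0$ implies that
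$$(\ell_1^{\rm T}Y\ell_1)(\ell_2^{\rm T}Y\delta e_2)=\det Y\det L\,\det[\ell_1\ \ \delta e_2].$$
Now (10) follows from (6). ■

## 6 Valleys of the LQG Cost

A nonempty set $\mathbb V$ is called a *valley* if it has three properties:

- it is open and closed in a sublevel set $\{u\in\mathbb U_0:\mathscr E(u)<\lambda\}$;
- it contains no stationary point of $\mathscr E$;
- its closure in $\mathbb U$ is contained in $\mathbb U_0$.

**Lemma 5** *Let $u_0$ belong to a valley $\mathbb V$.*

*(a) Every continuous path in $\mathbb U_0$ from $u_0$, along which $\mathscr E$ does not increase, stays in $\mathbb V$.*

*(b) The gradient flow $\dot u=-g(u)$ from $u_0$ exists for all times $\tau\geqslant0$, and $\|u(\tau)\|\to\infty$.*

*(c) No solution from $u_0$ of the norm-preserving flow [1, (71)] exists for all $\tau\geqslant0$.* □

**PROOF.** Part (a) follows from connectedness. For each $r$, the set $\mathbb V\cap\{\mathscr E\leqslant\mathscr E(u_0),\ \|u\|\leqslant r\}$ is compact in $\mathbb U_0$. The gradient flow satisfies $\|u(\tau)-u_0\|^2\leqslant\tau\mathscr E(u_0)$, so it exists for all times. A finite limit point would be a stationary point in $\mathbb V$, which proves (b).

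The flow in (c) keeps $\|u\|$ constant and satisfies $\dot{\mathscr E}=-\|g\|^2$. On the above compact set, $\|g\|$ is bounded away from zero, whereas $\mathscr E\geqslant0$. ■

Part (a) applies to any continuous descent method, whatever metric or Newton-like correction it uses.

We call $\mu$ *definite* if it has degree exactly $n-2$ and no real zeros. Its sign is then denoted by $\varsigma$. For $n=2$, definiteness simply means that $\mu\ne0$.

**Theorem 6** *Suppose $\phi_0\in\Phi$ is a strict local minimum of $V$, the controller $\kappa_{\phi_0}$ is minimal, and $\mu$ is definite. Put $V_0:=V(\phi_0)$. Then, for every sufficiently small closed ball $\mathbb B$ centred at $z_0$, there is $\epsilon_0>0$ such that*
$$\mathbb V_\epsilon:=\{u\in\mathbb D:\ \chi(u)\in\mathbb B,\ \ \varsigma\mathsf H(\theta)\succ0,\ \ \mathscr E(u)<V_0+\epsilon\}$$
*is a valley for $0<\epsilon\leqslant\epsilon_0$. The infimum of $\mathscr E$ on $\mathbb V_\epsilon$ is $V_0$ and is not attained. The sets $\chi(\mathbb V_\epsilon)$ shrink to $z_0$ as $\epsilon\to0$. There are controllers in $\mathbb U_0$ with cost less than $V_0$.* □

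**PROOF.** Consider the closed cone $\mathbb K:=\{\theta:\varsigma\mathsf H(\theta)\succcurlyeq0\}$. For small $\delta>0$, the polynomial $\varsigma\mu(t)-\delta\sum_{k<\nu}t^{2k}$ is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials of degree less than $\nu$. The pairing of the coefficients of such a square with $\theta$ is a value of the quadratic form $\mathsf H(\theta)$. Hence
$$\sum_k\mu_k\theta_k\geqslant\delta\operatorname{Tr}(\varsigma\mathsf H(\theta))>0,\qquad\theta\in\mathbb K\setminus\{0\}.$$
By continuity, after decreasing $\delta$ and taking $\mathbb B$ small,
$$\langle\partial_\theta\widehat{\mathscr E}(z),\theta\rangle\geqslant\delta|\theta|,\qquad \widehat{\mathscr E}(\psi,\theta)\geqslant\widehat{\mathscr E}(\psi,0)+\delta|\theta| \tag{11}$$
for all $z\in\mathbb B$ with $\theta\in\mathbb K$. The second inequality follows by integrating the first. We also take $\mathbb B$ so small that all its points are stabilizing.

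Next,
$$\widehat{\mathscr E}(\psi,0)\geqslant V(\phi_0+\arctan\beta)\geqslant V_0 .$$
Equality throughout forces $\beta=0$ and the optimal transfer function. By minimality of $\kappa_{\phi_0}$, it then forces $\psi=\psi_0$. Thus $z_0$ is the unique minimizer of $\widehat{\mathscr E}$ on the compact set $\mathbb B\cap\{\theta\in\mathbb K\}$. Let $V_0+\epsilon_0$ be the minimum over the part of this set which lies on $\partial\mathbb B$.

For $\epsilon\leqslant\epsilon_0$, the set $\mathbb V_\epsilon$ is nonempty and open. Since $\mathsf H(\theta)$ is nonsingular on $\mathbb D$, this set is the intersection of the sublevel set with $\chi^{-1}(\mathbb B\cap\{\theta\in\mathbb K\})$. That preimage is contained in $\mathbb U_0$, and is closed in $\mathbb U$ by Lemma 3. There are no stationary points in $\mathbb V_\epsilon$, by (11) and because $\chi$ is a submersion.

The assertions on the infimum and on shrinking follow from the uniqueness of the minimizer. Finally, $\widehat{\mathscr E}(\psi_0,-\theta)<V_0$ for a fixed direction $\theta$ in the interior of $\mathbb K$ and small $|\theta|$. ■

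Definiteness is necessary, apart from the borderline case of a semidefinite $\mu$. Indeed, suppose that $\mu$ takes both signs on $\mathbb R$. The nonsingular Hankel matrices of a given order and signature form a connected cone [13]. Each such cone contains a point
$$\theta=\sum_{j=1}^{\nu}\pm(1,t_j,\dots,t_j^{n-2})$$
with distinct $t_j$, which can be chosen so that every term pairs negatively with $\mu$. Hence every coherent controller whose coordinates are close to $z_0$ can be joined, within a small neighbourhood of $z_0$, to one with cost below $V_0$.

## 7 The Gradient Descent Algorithm for One-mode Plants

The steps of the algorithm are not infinitesimal, so they could in principle leave a valley. For $n=2$, we exclude this by using the norm balancing of [1]. We first need a compactness property, which is proved in Appendix A.

**Lemma 7** *Let $n=2$. Suppose $V$ attains its minimum $V_0$ on $\Phi$, and $\kappa_\phi$ is minimal at every minimizer. Then any sequence $u_k\in\mathbb U_0$ with $\limsup\mathscr E(u_k)\leqslant V_0$ has a subsequence which, after similarity transformations, converges to a stabilizing generalized controller.* □

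**Theorem 8** *Let $n=2$. Suppose $V$ attains its minimum $V_0$ at finitely many angles, the controllers $\kappa_\phi$ at these angles are minimal, and the corresponding numbers (10) are nonzero and have the same sign. Then the following statements hold.*

*(a) The cost attains its global minimum on $\mathbb U_0$, and this minimum is less than $V_0$.*

*(b) For any parameters of the stepsize rule, there is a nonempty open subset of $\mathbb U_0$, containing norm-balanced realizations, from which the algorithm produces*
$$\mathscr E(u_k)\downarrow V_0,\qquad \min_{u\in[u_k]}\|u\|\to\infty .$$
*After similarity transformations, the iterates approach the finite set of optimal homodyne controllers.* □

**PROOF.** By Theorem 6, $\inf\mathscr E<V_0$. Apply Lemma 7 to a minimizing sequence. The limit has cost below $V_0$, so its CCR matrix is nonzero. Being antisymmetric of order two, that matrix is nonsingular. This proves (a).

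For (b), let $\mathbb V_\epsilon$ be the union of the valleys of Theorem 6 over the optimal angles, with a common $\epsilon_0\leqslant1$. For a point of $\mathbb V_\epsilon$, we use the coordinates of a valley which contains it. An analytic function is constant on its critical set near a given critical point; this follows from the Łojasiewicz inequality, see [15]. We may therefore choose the balls so that $V_0$ is the only critical value of $\widehat{\mathscr E}(\cdot,0)$ in them. Below, $K$ and the constants in $O(\cdot)$ depend only on the problem and the parameters of the algorithm.

*Step 1: a cubic invariant.* Put
$$\Lambda:=[e\ \ b],\qquad \mathscr I(u):=\operatorname{Tr}(\Lambda^{\rm T}R\Lambda).$$
Since $2\Theta R=\operatorname{dev}a=\operatorname{dev}\tilde a$, this quantity can be evaluated in any basis. It is continuous on the generalized controllers with $\Theta\neq0$. In the canonical basis, $\theta$ is a scalar and
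$$\Theta=-\theta\mathbf J,\qquad R=\frac{\mathbf J\operatorname{dev}\tilde a}{2\theta},\qquad e_2=\beta e_1+O(\theta),\qquad b=O(\theta).$$
Hence, for coordinates in $\mathbb B$,
$$\mathscr I=-\frac{1+\beta^2}{2\theta}+O(1). \tag{12}$$

We claim that there are $\epsilon_1\in(0,\epsilon_0]$ and $M>0$ such that, for $u\in\mathbb U_0$,
$$\mathscr E(u)<V_0+\epsilon_1\ \text{ and }\ -\varsigma\mathscr I(u)>M\quad\Longrightarrow\quad u\in\mathbb V_{\epsilon_1}. \tag{13}$$
Otherwise, there would be a sequence outside $\mathbb V_{\epsilon_0}$ with $\limsup\mathscr E\leqslant V_0$ and $-\varsigma\mathscr I\to\infty$. The limit provided by Lemma 7 must have $\Theta=0$, so it is an optimal homodyne controller. Along the subsequence, the coordinates then tend to the corresponding $z_0$, and (12) gives $\varsigma\theta>0$. The terms eventually lie in $\mathbb V_{\epsilon_0}$, which is a contradiction.

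*Step 2: the imbalance stays bounded.* Define
$$\mathscr M(u):=\operatorname{dev}(2R^2-\Lambda\Lambda^{\rm T}),$$
which vanishes at norm-balanced realizations [1, (65)]. By symplectic invariance, $2R\,\partial_R\mathscr E-(\partial_\Lambda\mathscr E)\Lambda^{\rm T}$ is a scalar matrix [1, Lemma 4]. The terms linear in $s_k$ therefore cancel, and
$$\mathscr M(u_{k+1})=\mathscr M(u_k)+s_k^2\mathscr M(g(u_k)).$$
Take $u_0\in\mathbb V_\epsilon$ with $\|\mathscr M(u_0)\|<1$. These points form an open set, which contains norm-balanced realizations by Lemma 3. By (3),
$$\sum_k\|u_{k+1}-u_k\|^2\leqslant\rho^2:=h_{\max}(V_0+1)/\sigma .$$
Since $\|\mathscr M(g)\|\leqslant2\|g\|^2$, it follows that $\|\mathscr M(u_k)\|\leqslant1+2\rho^2$ for all $k$.

*Step 3: the invariant controls the norm.* Let $u\in\mathbb V_{\epsilon_0}$ satisfy $\|\mathscr M(u)\|\leqslant1+2\rho^2$. Then $\det R=\frac14\det(\operatorname{dev}\tilde a)=O(1)$. All $(2\times2)$-minors of $\Lambda$ are $O(\theta)$ in the canonical basis, and $\det U=-1/\theta$ by (8). Hence $\det(\Lambda\Lambda^{\rm T})=O(1)$ in the basis of $u$.

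Thus the smaller eigenvalues of the positive semi-definite matrices $2R^2$ and $\Lambda\Lambda^{\rm T}$ are bounded. Their traceless parts differ by $O(1)$, so their eigenvalue gaps do too. It follows that $\Lambda\Lambda^{\rm T}=2R^2+O(1)$, and hence
$$\|u\|^2=3\|R\|^2+O(1),\qquad \mathscr I(u)=2\operatorname{Tr}R^3+O(\|R\|).$$
One eigenvalue of $R$ is bounded, and we conclude that
$$\|u\|^3\leqslant K(1+|\mathscr I(u)|). \tag{14}$$

*Step 4: the iterates stay in the valley.* On $\mathbb V_\epsilon$, inequality (11) gives $0<\varsigma\theta<\epsilon/\delta$. By (12), $-\varsigma\mathscr I$ tends to $+\infty$ uniformly on $\mathbb V_\epsilon$ as $\epsilon\to0$. Suppose $u_k\in\mathbb V_\epsilon$. Since $\mathscr I$ is cubic and the step has length at most $\rho$, (14) yields
$$|\mathscr I(u_{k+1})-\mathscr I(u_k)|\leqslant K(1+|\mathscr I(u_k)|)^{2/3}.$$
For a sufficiently small $\epsilon\leqslant\epsilon_1$, which we now fix, this implies $-\varsigma\mathscr I(u_{k+1})>M$. By (13) and (3), $u_{k+1}\in\mathbb V_\epsilon$. By induction, the whole sequence stays in $\mathbb V_\epsilon$.

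A finite limit point would belong to $\mathbb V_\epsilon$, and would be stationary by [1, Theorem 6]. Hence $\|u_k\|\to\infty$. By (14) and (12), $|\mathscr I(u_k)|\to\infty$ and $\theta\to0$ along the sequence. Since $|\mathscr I(u)|\leqslant\|u\|^3$ and $\mathscr I$ is constant on classes, all realizations of the iterates diverge.

*Step 5: the limit of the cost.* We first show that, for large $k$,
$$|\partial_\psi\widehat{\mathscr E}(\chi(u_k))|\leqslant K\|u_k\|\,\|g(u_k)\|. \tag{15}$$
At $u=u_k$, formula (8) gives $\|U\|=O(\|u\|^2)$, because $\tilde a=2\mathbf JR+O(1)$. Also, $\theta=O(\|u\|^{-3})$ by (12) and (14). Hence $\|U^{-1}\|=|\theta|\,\|U\|=O(1)$.

Now vary $\psi$ in a unit direction, keeping $\theta$ and $U$ fixed. In the basis of $u$, the resulting variations are
$$2\mathbf J\,\delta R=\operatorname{dev}\big(e_1(\delta\alpha)U^{-1}\big),\qquad \delta e=(\delta\beta)e_1v_\perp^{\rm T}+O(|\theta|\,\|U\|),\qquad \delta b=O(|\theta|\,\|U\|).$$
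All of them are $O(\|u\|)$, which proves (15).

Suppose that $\lim\mathscr E(u_k)>V_0$. By the choice of the balls, the left-hand side of (15) is then bounded away from zero for large $k$. With some $\delta'>0$, inequality (3) gives
$$\mathscr E(u_k)-\mathscr E(u_{k+1})\geqslant\sigma\|g(u_k)\|\,\|u_{k+1}-u_k\|\geqslant\delta'\frac{\|u_{k+1}-u_k\|}{\|u_k\|}\geqslant\delta'\ln\frac{\|u_{k+1}\|}{\|u_k\|}.$$
Summation shows that $\|u_k\|$ is bounded, which contradicts Step 4. Hence $\mathscr E(u_k)\to V_0$. The last assertion follows from the shrinking property in Theorem 6. ■

The steps tend to zero while the norms diverge. The termination test $s_k\|g(u_k)\|\leqslant\varepsilon\|u_k\|$ of [1] is therefore eventually passed, although the valley contains no stationary point.

## 8 Genericity for One-mode Plants

We say that the plant output is *uncorrelated with the state* if $A$ is Hurwitz and $P_0C^{\rm T}+B_1=0$, where $P_0$ solves $AP_0+P_0A^{\rm T}+BB^{\rm T}+EE^{\rm T}=0$. In this case, the Kalman gain vanishes at every angle.

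**Theorem 9** *Let $n=2$ and $r\geqslant2$. Suppose the plant satisfies (A1), the pair $(A,E)$ is controllable, $\Phi$ is nonempty, and the output is not uncorrelated with the state. Then, for Lebesgue almost all $F,G\in\mathbb R^{r\times2}$, condition (A2) and the hypotheses of Theorem 8 hold, with a single optimal angle.* □

**PROOF.** *A change of parameters.* For $G$ of full column rank, write $F=-Gc_0+F_\perp$ with $G^{\rm T}F_\perp=0$, and put $A_0:=A+Ec_0$. The equations in (A2) become
$$A_0^{\rm T}X+XA_0+F_\perp^{\rm T}F_\perp=XE\Gamma^{-1}E^{\rm T}X,\qquad c_*=c_0-\Gamma^{-1}E^{\rm T}X .$$
By pole placement, $\operatorname{Tr}A_0\det A_0\neq0$ for almost all $c_0$. Then $A_0$ has no imaginary eigenvalues, so the stabilizing solution exists and is smooth in the data.

Vary $c_0$ alone, and suppose that $\delta c_*=0$. Differentiation gives $A_0^{\rm T}\delta X+(\delta X)A_0=0$, so that $\delta X=0$ and $\delta c_0=0$. Thus $(F,G)\mapsto(c_*,\Gamma)$ is a submersion on an open set of full measure, and preimages of null sets are null. For nonsingular $c_*$, we may replace $\Gamma$ with $W$. It therefore suffices to verify the hypotheses for almost all pairs $(c_*,W)$ with $W\succ0$.

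*The optimal angle.* The optimal angles minimize $\langle W,S(\phi)\rangle$ and do not depend on $c_*$. Along a minimizing sequence, $S$ is bounded. A limit $S\succcurlyeq0$ satisfies (5), which can be written as
$$A_fS+SA_f^{\rm T}+(B-\ell_1v^{\rm T}D)(B-\ell_1v^{\rm T}D)^{\rm T}+EE^{\rm T}=0 .$$
By (A1), the limit $A_f$ is Hurwitz. Hence the minimum is attained in $\Phi$.

At a minimizer, $\ell_1\neq0$. Otherwise, $A$ would be Hurwitz and $S=P_0$. Since $S(\phi)\preccurlyeq P_0$ for all $\phi$, we would have $S(\phi)\equiv P_0$. Then (5) would give $Lv=0$ for every $v$, contrary to the assumption.

The minimum value is a concave function of $W$, so it is differentiable almost everywhere. At a point of differentiability, all minimizers have the same $S$. They then have the same $L$ and, by (5), the same $\ell_1$ up to sign. If $\det L\ne0$, this determines $v$ up to sign. If $\det L=0$, then $\ell_2$ is parallel to $\ell_1$, and $\ell_2^{\rm T}Y\ell_1=0$ forces $\ell_2=0$. So $v$ is orthogonal to $\ker L$, and is again determined up to sign.

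*The number $\mu$.* Fix such a $W$. The quantities $L$, $\ell_1$, $A_f$ and $Y\succ0$ do not depend on $c_*$, so both factors in (10) are affine in $c_*$.

If the first factor vanished identically, the line spanned by $\ell_1$ would be $A$-invariant and contain the range of $E$. This contradicts controllability. If $\det L\ne0$, the second factor is nonzero at $c_*=0$, because $\operatorname{Tr}A_f<0$. If $\det L=0$, it equals $\operatorname{Tr}(E^{\rm T}Y\operatorname{adj}c_*)$, which is not identically zero.

Hence $\mu\det c_*\ne0$ for almost all $c_*$, and this also makes $\kappa_\phi$ minimal. The exceptional set is semialgebraic, and Fubini's theorem completes the proof. ■

## 9 Examples

We first consider the atom in an optical cavity from [2], with the data of [1, Example 10].

**Example 10** Let
$$A=0.1\,\mathbf J,\qquad B_1=B_2=E=\operatorname{diag}(0,-0.2),\qquad C=\operatorname{diag}(0.2,0),\qquad F=G=I_2 .$$
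Condition (A1) holds since $B_1C=0$. Condition (A2) holds with $X=10I_2$ and $c_*=\operatorname{diag}(-1,1)$. Thus $W=I_2$, $\mathscr E_0=0.6$ and $\Phi=(-\pi/2,\pi/2)$.

Write $\ell_1=0.2\,(k_1,k_2)^{\rm T}$, where $k_1=S_{11}\cos\phi$ and $k_2=S_{12}\cos\phi-\sin\phi$. Equation (5) becomes
$$k_1^2=5S_{12},\qquad k_2^2=3-5S_{12},\qquad S_{22}=S_{11}+0.4\,k_1k_2 .$$
These relations give $\det S=1+2/\cos^2\phi$, and hence $V(\phi)\geqslant0.6+\sqrt{1+2/\cos^2\phi}$. The analytic function $V$ therefore has finitely many minimizers. At $\phi=0$, we have $S_{12}=(\sqrt{37}-5)/2$, and so
$$2.33<0.6+\sqrt3\leqslant V_0\leqslant V(0)<2.43 .$$

The first factor in (10) equals $-0.004(k_1+k_2)^2$. If it vanished, then $S_{12}=0.3$ and $k_2^2=1.5$, which contradicts $k_2^2\leqslant1+S_{12}^2$. As $c_*$ is nonsingular, every $\kappa_\phi$ is minimal. The second factor is positive, because
$$\operatorname{Tr}a_0=\operatorname{Tr}A_f-0.2<0,\qquad \det L=-0.04S_{11}<0,\qquad \operatorname{Tr}(E^{\rm T}Y\operatorname{adj}c_*)=0.2Y_{22}>0 .$$
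Thus $\mu<0$ at every optimal angle, and Theorem 8 applies. The benchmark has a globally optimal coherent controller. From an open set of initial points, however, the algorithm approaches homodyne feedback with cost above $2.33$. The value found numerically in [1] is $2.0418$.

The next result is proved in Appendix B.

**Theorem 11** *Let $n$ be even and $N>1$. For each of the following properties, there are a PR plant and weights, satisfying (A1) and (A2), which have that property. In both cases, the property persists under small perturbations of the data.*

*(a) The hypotheses of Theorem 6 hold, and $V_0>N\inf_{\mathbb U_0}\mathscr E$. For $n=2$, the hypotheses of Theorem 8 also hold, with the same $V_0$.*

*(b) One sublevel set contains $n/2$ disjoint valleys and a local minimum $u_*$. The kernel of the Hessian at $u_*$ is the tangent space of $[u_*]$, and $\mathscr E(u_*)$ is less than the infimum of the cost on each valley.* □

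The Hessian condition in (b) is the nondegeneracy condition [1, (93)]. Valleys therefore coexist, in every dimension, with minima of the kind for which the convergence rate is analysed in [1].

## 10 Conclusion

For single-channel one-mode plants satisfying the conditions of Theorem 9, the algorithm of [1] fails from an open set for almost all weights, although the optimum exists. Any random initialization with an everywhere positive density meets this set with positive probability. In every dimension, there are open sets of problems for which no continuous descent method can guarantee a bounded multiple of the optimal cost from all initial points.

We have not estimated the probability of failure. We also do not know whether valleys are generic for $n>2$, or whether they retain the discrete iterates there. The coordinates of Section 5 suggest a remedy. In them, the bottom of a valley of Theorem 6 is an ordinary point with nonzero gradient, so a method which lets the CCR matrix vary and become singular can pass through it.

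## A Proof of Lemma 7

Let $\hat x_k$ and $\hat\zeta_k$ be the closed-loop transfer functions from $(w,\omega)$ to $x$ and $c\xi$. By (4), $\hat\zeta_k-c_*\hat x_k$ is bounded in $\mathcal H_2$. Since
$$(sI-A_*)\hat x_k=[B\ \ E]+E(\hat\zeta_k-c_*\hat x_k), \tag{A.1}$$
so are $\hat x_k$ and $\hat\zeta_k$. Along a subsequence, they converge to $\hat x,\hat\zeta\in\mathcal H_2$ weakly, and hence locally uniformly in the right half-plane.

The controller transfer function $T_k:=c_k(sI-a_k)^{-1}[e_k\ \ b_k]$ satisfies
$$\hat\zeta_k=T_k\begin{bmatrix}C\hat x_k+[D\ \ 0]\\ [0\ \ I_2]\end{bmatrix}. \tag{A.2}$$
The four columns of the last matrix which correspond to $Dw$ and $\omega$ form $I_4+O((\operatorname{Re}s)^{-1/2})$, uniformly in $k$. Therefore, $T_k$ converges locally uniformly in a half-plane to a function $T$ which vanishes at $+\infty$. The block Hankel matrices of Taylor coefficients at a point have rank at most two, and this persists in the limit. Thus $T$ is strictly proper and rational, of McMillan degree at most two.

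Close the loop with a minimal realization $(a,[e\ \ b],c)$ of $T$. Passing to the limit in (A.1) and (A.2) shows that the resulting transfer functions are $\hat x$ and $\hat\zeta$. This closed loop is observable from $(x,c\xi)$.

It is also controllable. Indeed, let $(l_1,l_2)$ be a left eigenvector of $\mathscr A$ which annihilates $\mathscr B$. Then $l_1B_2=0$ and $l_2e=-l_1B_1$, so that $l_1(A-B_1C)$ is a multiple of $l_1$. Condition (A1) gives $l_1=0$, and minimality then gives $l_2=0$.

Hence $\mathscr A$ is Hurwitz. By weak lower semicontinuity of the norm, the cost is at most $V_0$.

Suppose that $T$ has degree less than two. Let $T^\omega$ denote its last two columns. Conditions (2) imply, for each $T_k$, the identity
$$T(s)(I_2\otimes\mathbf J)T(-s)^{\rm T}+T^\omega(s)\mathbf J+\mathbf JT^\omega(-s)^{\rm T}=0. \tag{A.3}$$
Normalize the denominators of the $T_k$ to have unit coefficient norm. Along a further subsequence, both the denominators and the numerators converge coefficientwise, so (A.3) holds for the limit.

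The coefficient of $1/s$ at infinity shows that $cb\mathbf J$ is antisymmetric. Its rank is at most one, so it vanishes, and $T^\omega=0$. Thus $T$ is a stabilizing homodyne controller of order at most one, with cost at most $V_0$. By uniqueness of the optimal transfer function, this contradicts the minimality of $\kappa_\phi$ at the optimal angles.

Therefore, $T$ has degree two. For large $k$, a fixed nonsingular $(2\times2)$-submatrix of the Hankel matrix yields realizations of $T_k$, by the Ho–Kalman formulas, which converge to a minimal realization of $T$. These are similar to the original ones. In the new bases, the CCR matrices are $\vartheta_k\mathbf J$, and $b_k=-\vartheta_k\operatorname{adj}c_k$. Since the limit of $c_k$ is nonzero, $\vartheta_k$ converges as well. ■

## B Proof of Theorem 11

*The family of problems.* Let $\mathbf 1$ be the column of $n$ ones, and let $C_2$ be a row vector to be chosen. For positive parameters $\varepsilon,\varrho,\gamma,\delta$, take
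$$A=-\operatorname{diag}(1,\dots,n),\qquad E=[\mathbf 1\ \ 0],\qquad C=\begin{bmatrix}\mathbf 1^{\rm T}\\\delta C_2\end{bmatrix},\qquad \Theta_1=\delta\Theta_2,\qquad B_1=\Theta_1C^{\rm T}\mathbf J,$$
$$c_*=\begin{bmatrix}\varepsilon\mathbf 1^{\rm T}\\0\end{bmatrix},\qquad G=\operatorname{diag}(1,\sqrt\gamma),\qquad F=-Gc_* .$$
Put $\Xi:=-(A\Theta_1+\Theta_1A^{\rm T}+B_1\mathbf JB_1^{\rm T})$. Let the columns of $B_2$ alternate between those of $\sqrt\varrho\,I_n$ and those of $\Xi^{\rm T}/(2\sqrt\varrho)$. Then (1) and (A1) hold. For small $\varepsilon$, (A2) holds with $X=0$.

The cost formulas extend analytically to $\delta=0$, where $B_1=0$ and $BB^{\rm T}=\varrho I$. At $\delta=0$, they also extend continuously to $\varrho=0$. Consider first $\delta=0$ and $\phi=0$.

Every entry of $\ell_1=S\mathbf 1$ is nonzero. Indeed, if the $j$th entry vanished, the $j$th row of (5) would make all $S_{jk}$ positive, which is a contradiction. So $(A,\ell_1)$ is controllable. We can therefore fix $\varepsilon$ such that, for all small $\varrho\geqslant0$, the matrices $A_*$ and $a_0$ are Hurwitz and $(a_0,\ell_1)$ is controllable. Both $(a_0,c_*)$ and $(A_f,c_*)$ are observable, the latter at every angle, because $(A,\mathbf 1^{\rm T})$ is.

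By Lemma 1,
$$V'(\phi)=\sin\phi\cos\phi\;\mathbf 1^{\rm T}SYS\mathbf 1 .$$
Hence $\phi=0$ is the unique global minimum of $V$, and it is nondegenerate. For small $\delta$, there remains a unique global minimum $\phi_0=O(\delta)$, which is nondegenerate and has a minimal controller.

*Part (a).* At $\delta=0$, the value $V_0=\frac12\varepsilon^2\mathbf 1^{\rm T}S\mathbf 1$ has a positive lower bound $v_0$ which does not depend on $\gamma$ or on small $\varrho$. We construct a much cheaper coherent controller.

Lemma 2, applied to the controllable pair $(A,\mathbf 1)$, provides a nonsingular antisymmetric $\Theta'$ and a matrix $e'$ such that
$$A\Theta'+\Theta'A^{\rm T}+e'\mathbf Je'^{\rm T}=0 .$$
For $t>0$, set $\Theta=t^2\Theta'$, $a=A_*$ and $e=te'$. Let the rows of $c$ be $c_1=\varepsilon\mathbf 1^{\rm T}$ and $c_2=-(\Theta^{-1}\mathbf 1)^{\rm T}$. Then $b=[\mathbf 1\ \ \Theta c_1^{\rm T}]$, and (2) follows by substitution.

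The row $c_2$ does not affect the closed-loop dynamics. As $t\to0$, we have $e\to0$ and $b\to E$. The limiting closed loop is stable, and for $\varrho=\delta=0$ it satisfies $\mathrm d(x-\xi)=A(x-\xi)\,\mathrm dt$. Thus the cost at $\varrho=\gamma=\delta=0$ tends to zero with $t$. Fix first $t$, and then positive $\varrho$ and $\gamma$, so that the cost at $\delta=0$ is less than $v_0/(2N)$. Then $V_0>N\inf\mathscr E$ for all small $\delta$.

It remains to make $\mu$ definite. Let $p,q,S,Y,\ell_1$ be evaluated at $\delta=0$. The linear map
$$r(s)\mapsto\operatorname{odd}(p(-s)r(s))$$
takes polynomials of degree at most $n-2$ to odd polynomials of degree at most $2n-3$. It is injective, since $p(s)$ and $p(-s)$ are coprime. The two spaces have the same dimension, so some $r$ is mapped to $s(1+s^4)^{\nu-1}$.

By controllability and $Y\succ0$, we can write $r(s)=l^{\rm T}Yq(s)$ for a vector $l$. The coefficient of $s^{n-1}$ gives $l^{\rm T}Y\ell_1=0$. Choose $C_2$ so that $SC_2^{\rm T}+\Theta_2\mathbf 1=l$. At the optimal angle of the perturbed plant,
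$$\ell_2=\delta l-\phi_0\ell_1+O(\delta^2).$$
The stationarity condition of Lemma 1 then forces $\phi_0=O(\delta^2)$. Since $c_*^{\rm T}\mathbf JE^{\rm T}=0$, formula (9) gives, coefficientwise,
$$\mu(t)=\delta(1+t^2)^{\nu-1}+O(\delta^2).$$
This polynomial is definite for small $\delta>0$. All the conditions obtained are open in the data, which proves (a).

*Part (b).* Fix a small $\varrho>0$, use the coordinates associated with $\phi=0$, and first let $\delta=0$. Let $\mathscr J(\alpha,c_1)$ be the cost of the classical single-input single-output loop. We have $b=[-\Theta c_2^{\rm T}\ \ \Theta c_1^{\rm T}]$, and $a-\tilde a$ is of second order at $z_0$. The Gramians in the proof of Lemma 1, expressed in the canonical basis, give
$$\widehat{\mathscr E}=\mathscr J(\alpha,c_1)+\tfrac12e_2^{\rm T}Ye_2+\tfrac12c_1\Theta^{\rm T}Y\Theta c_1^{\rm T}+E_1^{\rm T}Y\Theta c_2^{\rm T}+\tfrac\gamma2c_2P_{22}c_2^{\rm T}+O(|z-z_0|^3).$$
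Here $E_1$ is the first column of $E$, and $P_{22}\succ0$ is the covariance of the controller state at $z_0$.

The Hessian of $\mathscr J$ at its minimum is positive definite. Indeed, $\mathscr J-V_0$ is half the squared $\mathcal H_2$-norm of the Youla parameter centred at the optimal controller [14, Chapter 14]. By minimality, a nonzero variation of $(\alpha,c_1)$ changes the transfer function, and hence this parameter, to first order.

At $z_0$, the linear map $(\beta,\theta)\mapsto e_2$ is bijective, by (7) and because $a_0$ is Hurwitz. For large $\gamma$, the cross term is therefore dominated, and $z_0$ is a nondegenerate minimum of $\widehat{\mathscr E}$. Fix such a $\gamma$.

There are a closed ball $\mathbb B$ about $z_0$ and a level $\lambda$ such that, for all small $\delta$, the function $\widehat{\mathscr E}$ is strongly convex on $\mathbb B$ and
$$\widehat{\mathscr E}(z_0)<\lambda<\min_{\partial\mathbb B}\widehat{\mathscr E}.$$
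Let $z_\delta$ be its only critical point in $\mathbb B$. To first order in $\delta$, the row $C_2$ affects the gradient at $z_0$ only by adding $-\delta YSC_2^{\rm T}$ to the derivative in $e_2$. This is an arbitrary linear functional of $(\beta,\theta)$. The corresponding principal block of the inverse Hessian is nonsingular, so $C_2$ can give any value to the $\theta$-component of $\partial_\delta z_\delta$ at $\delta=0$.

Choose a value with a nonsingular Hankel matrix. For small $\delta>0$, we then have $z_\delta=\chi(u_*)$ for some $u_*\in\mathbb U_0$. By Lemma 3, $u_*$ is a local minimum whose Hessian has the stated kernel.

Finally, split the set
$$\{u\in\mathbb D:\ \chi(u)\in\mathbb B,\ \ \mathscr E(u)<\lambda\}$$
into $\nu+1$ parts according to the signature of $\mathsf H(\theta)$. Every signature occurs arbitrarily close to $z_0$, so all the parts are nonempty. By Lemma 3, each part is open and closed in the sublevel set, and has its closure in $\mathbb U_0$. Only one of them contains a stationary point, so the other $\nu$ are valleys. The closures of their images under $\chi$ do not contain $z_\delta$, and hence their infima exceed $\mathscr E(u_*)$. These conditions are again open in the data. ■

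## References

[1] A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen, A numerical approach to optimal coherent quantum LQG controller design using gradient descent, *Automatica* 85 (2017); arXiv:1609.07590v1.

[2] H. I. Nurdin, M. R. James and I. R. Petersen, Coherent quantum LQG control, *Automatica* 45 (2009); arXiv:0711.2551.

[3] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control* 53 (2008).

[4] I. G. Vladimirov and I. R. Petersen, A quasi-separation principle and Newton-like scheme for coherent quantum LQG control, *Systems Control Lett.* 62 (2013).

[5] I. G. Vladimirov and I. R. Petersen, A homotopy approach to coherent quantum LQG control synthesis using discounted performance criteria, arXiv:2002.02443.

[6] I. G. Vladimirov and I. R. Petersen, Coherent quantum LQG controllers with Luenberger dynamics, arXiv:2211.07097.

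[7] R. Hamerly and H. Mabuchi, Advantages of coherent feedback for cooling quantum oscillators, *Phys. Rev. Lett.* 109 (2012), 173602.

[8] Y. Zheng, Y. Tang and N. Li, Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control, arXiv:2102.04393.

[9] B. Hu and Y. Zheng, Connectivity of the feasible and sublevel sets of dynamic output feedback control with robustness constraints, *IEEE Control Systems Lett.* 7 (2023).

[10] Y. Zheng and Y. Tang, No spurious local minima in full-order linear quadratic Gaussian control, arXiv:2609.32875.

[11] L. Venturi, A. S. Bandeira and J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, *J. Mach. Learn. Res.* 20 (2019).

[12] V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, *SIAM J. Matrix Anal. Appl.* 30 (2008).

[13] R. W. Brockett, Some geometric questions in the theory of linear systems, *IEEE Trans. Automat. Control* 21 (1976).

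[14] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[15] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).
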